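\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newcommand{\vmu}{\bm{\mu}}
\newcommand{\vf}{\bm{f}}
\newcommand{\vh}{\bm{h}}
\newcommand{\Lap}{\mathbf{L}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Sset}{\mathcal{S}}
\newcommand{\HG}{H_{\G}}
\newcommand{\mG}{m_{\G}}
\newcommand{\Dmin}{\Delta_{\min}}
\newcommand{\eps}{\varepsilon}
\newcommand{\muhat}{\widehat{\mu}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\err}{\E\left[\mathcal{L}_T\right]}
\newcommand{\rate}{\mathrm{rate}}
\newcommand{\algoname}{FAREST}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

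\title{Parameter-Free Thresholding Graph Bandits with \algoname{}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a thresholding graph bandit problem, a learner has $T$ samples with which to decide which of $N$ arms have means above a threshold, and a graph indicates which arms are alike. The error bound of LeJeune, Dasarathy, and Baraniuk for this problem depends on a regularization parameter that is tuned to the instance, and its exponent is governed by a complexity $H$ that sums over all arms. We present \algoname{}, an algorithm that is told nothing about the smoothness, the noise level, or the gaps. On every graph, its error exponent is at least a constant times $T/(R^2\HG\log(eN))$, where $R$ is the noise level and $\HG$ sums only over a packing in the resistance metric. The ratio $H/\HG$ can be of order $N$. We also determine the price of being parameter-free. The factor $\log(eN)$ can be replaced by a nondecreasing function $\varphi$ of the packing number if and only if $\sum_{k\le N}1/(k\varphi(k))=O(1)$. A logarithmic price is unavoidable even on the path graph.
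\end{abstract}

\section{INTRODUCTION}

Many sequential experiments end in one yes-or-no verdict per option: which sites are polluted, which compounds are active, which districts favor a candidate. The \emph{thresholding bandit} problem of \citet{locatelli2016} models such experiments under a fixed sampling budget. Their APT algorithm attains the minimax error exponent up to a constant and requires no tuning, but it pays separately for every arm.

\citet{lejeune2020} proposed to share information between arms through a similarity graph. Their algorithm, GrAPL, combines APT with Laplacian regularization. Its guarantee leaves two questions open. The first is whether the graph can reduce the complexity in the error \emph{exponent}, which in their bound is that of APT. The second is whether this can be done without tuning, since their recommended regularization depends on the smoothness of the means, the noise level, and the complexity.

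Later work addresses parts of these questions. Given a bound on the smoothness, \citet{kocak2020} and \citet{thaker2022} obtain graph-dependent sample complexities for finding a best arm at fixed confidence. \citet{mason2022} estimate level sets in a kernel space at fixed confidence, down to a resolution that depends on a regularization parameter and the unknown norm. The reduction of \citet{balagopalan2026} from fixed confidence to fixed budget inherits the inputs of the algorithm it is applied to, and loses a factor $\log T$ in the exponent. Closest in spirit to our goal, \citet{zhu2022} adapt to an unknown dimension in linear best arm identification, losing a factor $\log^2T$. Neither of the last two bounds decays exponentially in $T$.

In this paper, we answer both questions. We define a graph complexity $\HG\le H$ through packings in the resistance metric (see Section~\ref{sec:setup}). We then give a parameter-free algorithm whose exponent is linear in $T$ and governed by $\HG$, up to a factor at most logarithmic in $N$, and we characterize the factors that are attainable (see Section~\ref{sec:algo}). To our knowledge, neither the upper nor the lower bound was previously known. Section~\ref{sec:examples} gives examples, and the proofs are in the appendix.

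\section{THRESHOLDING GRAPH BANDITS}
\label{sec:setup}

\subsection{Thresholding Bandits}

Each arm $i\in[N]$ yields i.i.d.\ samples $X$ with mean $\mu_i$ that satisfy $\E[e^{t(X-\mu_i)}]\le e^{R^2t^2/2}$ for all real $t$. A threshold $\tau$ and a precision $\eps>0$ are given, and we write $\Sset_u=\{i:\mu_i\ge u\}$. After at most $T$ adaptively chosen pulls, the learner returns a set $\widehat{\Sset}$. The loss $\mathcal{L}_T$ is $0$ if $\Sset_{\tau+\eps}\subseteq\widehat{\Sset}\subseteq\Sset_{\tau-\eps}$. Otherwise the loss is $1$, and we call the answer \emph{wrong}. Let
\[
g(y)=|y-\tau|+\eps,\qquad \Delta_i=g(\mu_i),\qquad \Dmin=\min_i\Delta_i,\qquad H=\sum_{i=1}^N\Delta_i^{-2}.
\]
Note that $g$ is positive and $1$-Lipschitz. The error exponent of APT is of order $T/(R^2H)$.

We picture each arm as carrying a tape of $T$ samples, with all tapes independent, and write $\muhat_{i,n}$ for the average of the first $n$ entries of tape $i$. Every subroutine below reads tapes from their beginning. An entry costs a pull only the first time it is read.

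\subsection{Thresholding Graph Bandits}

The learner also knows a graph $\G$ on $[N]$, not necessarily connected, with symmetric weights $W_{ij}\ge0$ and Laplacian $\Lap$. Smoothness is measured by $\|\vf\|_{\Lap}^2=\sum_{i<j}W_{ij}(f_i-f_j)^2$. For GrAPL with parameters $\gamma,\lambda,\alpha>0$, Theorem~3.1 of \citet{lejeune2020} states that
\begin{equation}
\label{eq:grapl}
\err\le\exp\Bigg\{-\frac{\gamma^2}{2R^2}\Bigg(\frac{1}{3M+1}\sqrt{\frac{T}{\gamma H}}-\|\vmu\|_{\Lap+\lambda\mathbf{I}}\Bigg)^2+d_T\log\Big(1+\frac{T}{\gamma\lambda}\Big)\Bigg\}
\end{equation}
whenever the difference being squared is nonnegative. Here $M=\max\{\sqrt{\alpha/(\gamma\lambda)},\sqrt{1+\alpha}\}$, and $d_T$ is the effective dimension of \citet{valko2014}.

The factor $\gamma^2$ in \eqref{eq:grapl} should be $\gamma$. The self-normalized inequality used in its proof omits a factor $\gamma$, and as printed the bound fails for large $\gamma$ even with a single arm (see Appendix~\ref{app:grapl}). With this correction, or for $\gamma\le1$, the first term in the exponent has magnitude at most $T/(32R^2H)$ on every graph. To do better, we need a complexity that depends on the graph.

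Define the \emph{resistance metric}
\begin{equation}
\label{eq:rho}
\rho(i,j)=\sup\{|f_i-f_j|:\|\vf\|_{\Lap}\le1\}.
\end{equation}
Then $\rho(i,j)^2$ is the effective resistance between $i$ and $j$, and it is infinite across components. We use the convention $s\cdot\infty=\infty$ for all $s\ge0$. Let $\kappa\ge0$ be the smallest number such that $|\mu_i-\mu_j|\le\kappa\rho(i,j)$ for all $i,j$. By \eqref{eq:rho}, $\kappa\le\|\vmu\|_{\Lap}$.

\begin{definition}
For $s\ge0$, a set $P\subseteq[N]$ is \textbf{$s$-separated} if $s\rho(i,j)>\max\{\Delta_i,\Delta_j\}$ for all distinct $i,j\in P$. With maxima taken over $s$-separated sets, let
\[
m(s)=\max_P|P|,\qquad H(s)=\max_P\sum_{i\in P}\Delta_i^{-2}.
\]
The \textbf{effective number of arms} is $\mG=m(14\kappa)$, and the \textbf{graph complexity} is $\HG=H(14\kappa)$.
\end{definition}

Both $m(s)$ and $H(s)$ are nondecreasing in $s$, and
\begin{equation}
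\label{eq:basic}
1\le m(s)\le N,\qquad \Dmin^{-2}\le H(s)\le\min\{H,\;m(s)\Dmin^{-2}\}.
\end{equation}
Packings whose radii scale with the gaps are familiar from Lipschitz bandits \citep{kleinberg2019} and level set approximation \citep{bachoc2021}. Covers in the resistance metric were used for online graph labeling by \citet{herbster2008}, and resistances also enter the bounds of \citet{thaker2022}. Like the effective dimension, $m(s)$ is small when the Laplacian has few small eigenvalues.

\begin{proposition}
\label{prop:spectral}
For every $s\ge0$, $m(s)$ is at most twice the number of eigenvalues of $\Lap$ in $[0,4s^2/\Dmin^2]$, counted with multiplicity.
\end{proposition}

\subsection{A Tuned Approach}

We begin with a baseline that is told $\HG$. It is a weighted form of the farthest-first traversal of \citet{gonzalez1985}.

A \emph{traversal} builds a list of arms, called \emph{centers}, and records a value $y_j$ for each center $j$. The current \emph{remoteness} of arm $i$ is
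\begin{equation}
\label{eq:remote}
r_i=\min_{\text{centers }j}\frac{\rho(i,j)}{g(y_j)},
\end{equation}
with $\min\emptyset=\infty$. The \emph{next center} is the arm of largest remoteness, and the traversal cannot continue once all arms are centers. Its \emph{prediction} is the vector $\vf$ with $f_i=y_j$, where $j$ attains the minimum in \eqref{eq:remote}. If there is no center, we set $f_i=\tau$. Here and below, ties are broken by index. Thus a center far from the threshold speaks for a large neighborhood.

\begin{algorithm}[ht]
\caption{Traversal at a fixed level}
\label{alg:tuned}
\begin{algorithmic}[1]
\State \textbf{Input:} $\tau,\eps,\rho$, level $\ell>0$, integer budget $B$
\While{some arm is not a center and this call has read fewer than $B$ entries}
\State $i\gets$ the next center
\State Read entries $n=1,2,\ldots$ of tape $i$ until $n\,g(\muhat_{i,n})^2\ge\ell$ or this call has read $B$ entries
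\State If $n\,g(\muhat_{i,n})^2\ge\ell$, make $i$ a center with $y_i=\muhat_{i,n}$
\EndWhile
\State \textbf{Output:} the prediction $\vf$
\end{algorithmic}
\end{algorithm}

All of our upper bounds have the prefactor $\Gamma_T=2\min\{N,T\}\log_2(2T)$.

\begin{proposition}
\label{prop:tuned}
Let $\overline H\ge\HG$ and $T\ge2\mG$. If Algorithm~\ref{alg:tuned} is run with $B=T$ and $\ell=T/(4\overline H)$, then $\widehat{\Sset}=\{i:f_i\ge\tau\}$ satisfies
\[
\err\le\Gamma_T\exp\left\{-\frac{T}{2304\,R^2\overline H}\right\}.
\]
\end{proposition}

Algorithm~\ref{alg:tuned} does not use the smoothness, because rescaling $\rho$ leaves the order of the centers unchanged. It does need the right level. If $\ell$ is too small the values are noisy, and if $\ell$ is too large the budget runs out before the graph is covered. Since $\kappa$ is unknown, the algorithm cannot tell when the graph has been covered.

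\section{\algoname{}}
\label{sec:algo}

We now remove the tuning. We call our algorithm \textbf{FA}rthest-first \textbf{RES}istance \textbf{T}hresholding (\textbf{\algoname{}}); see Algorithm~\ref{alg:main}. It divides its budget according to a \emph{profile}, by which we mean a nondecreasing function $\varphi:[N]\to(0,\infty)$ with
\begin{equation}
\label{eq:kraft}
\sum_{k=1}^N\frac{1}{k\varphi(k)}\le1.
\end{equation}
The profile does not depend on the instance, and the constant $\varphi\equiv\log(eN)$ is always valid. The algorithm first produces a list of \emph{candidate} predictions and then selects one of them.

The first candidate ignores the graph. By \emph{APT with budget $B$} we mean the following rule of \citet{locatelli2016}. An arm of which $n$ entries have been read has index $n\,g(\muhat_{i,n})^2$, or $0$ if $n=0$. In each of $B$ rounds, the rule reads the next entry of the arm of smallest index. As its prediction $f_i$, we take the average at which the index of $i$ was largest, or $\tau$ if $i$ was never read.

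The other candidates come from stages. Let $N_{-1}=1$ and $N_j=2^{2^j}$ for $j\ge0$, and let $J$ be the least $j\ge0$ with $N_j\ge N$. Stage $j$ is designed for instances with $\mG\le N_j$. A pilot traversal locates the right level to within a factor $O(N_j)$, so that only $O(\log N_j)$ levels need to be tried. This is why no factor $\log T$ appears in the exponent.

Candidates are compared on a scale that measures errors relative to the gap:
\[
\psi(y)=\int_\tau^y\frac{dv}{g(v)}=\operatorname{sign}(y-\tau)\log\frac{g(y)}{\eps},\qquad\theta(y,z)=|\psi(y)-\psi(z)|.
\]
The $k$-th candidate $\vf^k$ has an integer \emph{allowance} $b_k$. Candidates $k$ and $l$ \emph{conflict} at arm $i$ if $\theta(f^k_i,f^l_i)>0.5$. Candidate $k$ \emph{fails} at arm $i$ if $\theta(f^k_i,\muhat_{i,b_k})>0.22$.

\begin{algorithm}[ht]
\caption{\algoname{}}
\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input:} $\tau,\eps,\rho$, profile $\varphi$, budget $T\ge4$
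\State Run APT with budget $\lfloor T/4\rfloor$; its prediction is candidate $1$, with allowance $\lfloor T/4\rfloor$
\For{$j$ in $0,\ldots,J$ such that $B_j=\lfloor T/(64\varphi(N_{j-1}))\rfloor\ge1$}
\State $p\gets\min\{N_j,B_j\}$ and $q\gets\lfloor B_j/p\rfloor$
\State Run a new traversal with values $y_i=\muhat_{i,q}$ until it has $\min\{p,N\}$ centers \Comment{pilot}
\State $a\gets$ the pilot center with the smallest $g(y_a)$, and $\widehat\Delta\gets g(\muhat_{a,B_j})$
\For{$u$ in $1,\ldots,2^j+3$}
\State Run Algorithm~\ref{alg:tuned} with level $2^{-u}B_j\widehat\Delta^2$ and budget $B_j$
\State Append its prediction to the list of candidates, with allowance $B_j$
\EndFor
\EndFor
\While{two remaining candidates conflict}
\State Choose remaining candidates $k<l$ that conflict at some arm $i$, with $l$ as small as possible
\If{$l$ fails at $i$} remove $l$
\ElsIf{$k$ fails at $i$} remove $k$
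\Else{} \textbf{break}
\EndIf
\EndWhile
\State \textbf{Output:} $\widehat{\Sset}=\{i:f^k_i\ge\tau\}$, where $k$ is the first remaining candidate
\end{algorithmic}
\end{algorithm}

Generating candidates and then validating them follows \citet{zhu2022}, and comparing two candidates where they disagree is a classical device \citep{devroye2001}. Splitting a budget across scales is also standard in adaptation to smoothness \citep{locatelli2017,bartlett2019}. Our order of comparisons permits unequal allowances while charging each candidate at most once.

\subsection{Error Upper Bounds}

Our main result holds for every graph and every mean vector.

\begin{theorem}
\label{thm:main}
For any profile $\varphi$, Algorithm~\ref{alg:main} makes at most $T$ pulls. If $T\ge128\,\varphi(\mG)\,\mG$, then
\begin{equation}
\label{eq:main}
\err\le\Gamma_T\exp\left\{-\frac{T}{2^{19}R^2\,\varphi(\mG)\,\HG}\right\}.
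\end{equation}
If $T\ge8N$, then the same algorithm satisfies
\begin{equation}
\label{eq:safe}
\err\le\Gamma_T\exp\left\{-\frac{T}{2^{15}R^2H}\right\}.
\end{equation}
\end{theorem}

\begin{remark}
Compared with \eqref{eq:grapl}, the complexity $H$ is replaced by $\varphi(\mG)\HG$, and the additive term $d_T\log(1+T/(\gamma\lambda))$ is replaced by $\log\Gamma_T=O(\log T)$. No parameter has to be matched to the instance. By \eqref{eq:safe}, an unhelpful graph costs at most a universal constant in the exponent, relative to APT and to the corrected form of \eqref{eq:grapl}. We have not optimized the constants.
\end{remark}

\begin{remark}
The error is at most $\delta$ once $T\ge2^{19}\varphi(\mG)\big(\mG+R^2\HG\log(\Gamma_T/\delta)\big)$. This budget can be far smaller than $N$.
\end{remark}

\begin{remark}
For an anytime version, run Algorithm~\ref{alg:main} with budgets $4,8,16,\ldots$ in turn and report the last completed answer. At any time $t\ge4$, that answer comes from a budget of at least $t/4$.
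\end{remark}

\subsection{Optimality}

In this subsection the arms are Gaussian with variance $R^2$.

\subsubsection{Oracle Sampling Strategy}

Consider an oracle that knows $\vmu$ and must certify an answer $\mathcal{U}\subseteq[N]$ against all mean vectors of smoothness at most $S$, where $S\ge\|\vmu\|_{\Lap}$. With $\bm\beta$ ranging over probability vectors, its complexity $H_*(S)$ is given by
\[
\frac1{H_*(S)}=\max_{\mathcal U}\,\sup_{\bm\beta}\,\inf\Big\{\sum_i\beta_i(\mu_i-\mu_i')^2:\|\vmu'\|_{\Lap}\le S,\ \mathcal U\text{ is wrong for }\vmu'\Big\}.
\]
Thus $2R^2H_*(S)$ is the characteristic time of \citet{garivier2016} and \citet{degenne2019} for the problem in which $S$ is known.

\begin{proposition}
\label{prop:oracle}
For all $s\ge0$ and $S\ge\|\vmu\|_{\Lap}$,
\[
H(s)\le8H_*(\|\vmu\|_{\Lap}+4s)\qquad\text{and}\qquad H_*(S)\le4H(4S).
\]
In particular, $\HG\le8H_*(57\|\vmu\|_{\Lap})$.
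\end{proposition}

So on every instance, the exponent of \algoname{} is within a factor $O(\varphi(\mG))$ of that of an oracle whose smoothness bound is loose by a constant factor.

\subsubsection{Lower Bounds for Stars and Paths}

Both the factor $\varphi$ and some slack in the smoothness are necessary. Consider any algorithm, possibly randomized, that may depend on $\G$, $\tau$, $\eps$, $R$, and $T$. Define
\[
\rate(\vmu)=\liminf_{T\to\infty}\,-\frac{R^2}{T}\log\E_{\vmu}[\mathcal{L}_T].
\]
In the next statement, all complexities are those of the instance $\vmu$.

\begin{theorem}
\label{thm:lower}
Let $N\ge2$, $A\ge1$, and $\Phi>0$, and write $s_{\vmu}=A\|\vmu\|_{\Lap}$.
\begin{enumerate}
\item[(a)] There is a weighted star on $N$ vertices with the following property. If $\varphi:[N]\to(0,\infty)$ is nondecreasing and some algorithm has $\rate(\vmu)\ge1/\big(\varphi(m(s_{\vmu}))H(s_{\vmu})\big)$ for all $\vmu$, then
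\[
\sum_{k=1}^N\frac1{k\varphi(k)}\le2.
\]
\item[(b)] On the unweighted path, if some algorithm has $\rate(\vmu)\ge1/(\Phi H(s_{\vmu}))$ for all $\vmu$, then $\Phi\ge(\log N)/(104A^2)$.
\item[(c)] On the unweighted star, if some algorithm has $\rate(\vmu)\ge1/(\Phi H_*(1.1\|\vmu\|_{\Lap}))$ for all $\vmu$, then $\Phi\ge(N-1)/1600$.
\end{enumerate}
\end{theorem}

For $A=14$ we have $\mG\le m(s_{\vmu})$ and $\HG\le H(s_{\vmu})$. Hence part (a) shows that \eqref{eq:kraft} is, up to a universal constant, \emph{necessary} for any algorithm to satisfy a bound of the form \eqref{eq:main} on all graphs. Proposition~\ref{prop:tuned} has no factor $\varphi$, so this factor is the price of being parameter-free. Without a graph there is no such price, as APT shows. By Proposition~\ref{prop:oracle}, a logarithmic price persists against the oracle with any constant slack. Part (c) shows that the price becomes linear in $N$ when the slack is too small.

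\subsection{Choice of Profile}
\label{sec:profile}

By Theorem~\ref{thm:lower}(a), $\varphi\equiv\log(eN)$ is optimal in order among constant profiles. A choice that does not involve $N$ is
\begin{equation}
\label{eq:profile}
\varphi(k)=2\log(ek)\,\big(1+\log\log(ek)\big)^2.
\end{equation}
It satisfies \eqref{eq:kraft}, because the first term of the sum is $1/2$ and the rest is at most $\int_1^\infty dv/(v\varphi(v))=1/2$. The square in \eqref{eq:profile} cannot be replaced by a first power, since the series would then diverge.

\section{EXAMPLES}
\label{sec:examples}

\subsection{Disconnected Cliques}

\citet{lejeune2020} consider $D$ disjoint cliques of size $K$, with means that are constant on each clique. They note a minimax lower bound on the error with exponent of order $KT/(R^2H)$, which is $K$ times the exponent in the corrected form of \eqref{eq:grapl}. Here $\kappa=0$, $\mG=D$, and $\HG=H/K$. Proposition~\ref{prop:tuned} therefore matches the exponent of their lower bound up to a constant, and Theorem~\ref{thm:main} matches it up to a factor $O(\varphi(D))$.

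\subsection{Path Graph}

On the unweighted path, $\rho(i,j)^2=|i-j|$. Let $\eps\le1$ and $\mu_i=F(i/N)$, where $F$ is absolutely continuous, $|F-\tau|\le1$, and $\int_0^1(F')^2\le1$. By the Cauchy--Schwarz inequality, $\kappa^2\le\|\vmu\|_{\Lap}^2\le1/N$. The arms of a $14\kappa$-separated set are therefore more than $N\eps^2/196$ apart, so
\[
\mG\le197\eps^{-2},\qquad\HG\le197\eps^{-4},\qquad\text{while}\quad H\ge N/4.
\]
With the profile \eqref{eq:profile}, the bound \eqref{eq:main} is uniform in $N$. The exponents guaranteed for APT and, after the correction, for GrAPL are $O(T/(R^2N))$.

\section{CONCLUDING REMARKS}

We have shown that a similarity graph can improve the error exponent of thresholding by a factor of order $N$, even when nothing is known about the smoothness of the means. We have also determined, up to universal constants, the price of this ignorance in the worst case over graphs. Particular graphs may admit a smaller price, and the least slack that permits a logarithmic price is located only between $1.1$ and $57$. Our results are theoretical and our constants are large, so we make no claim about empirical performance relative to GrAPL.

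\appendix

\section{USEFUL LEMMAS}

For $x>0$, let $\mathcal{E}_x$ be the event that
\[
|\muhat_{i,n}-\mu_i|\le\sqrt{x/n}\qquad\text{for all $n\le T$ and all arms $i$ that are ever pulled.}
\]
Call a value $y$ \emph{reliable} for arm $i$ if $|y-\mu_i|\le g(y)/12$. Call a vector $\vf$ \emph{accurate} if $|f_i-\mu_i|\le g(f_i)/6$ for all $i$. Call a traversal \emph{complete} if $\kappa r_i\le1/12$ for all $i$. The lemmas below are proved in Appendix~\ref{app:lemmas}.

\begin{lemma}
\label{lem:event}
For a deterministic algorithm that makes at most $T$ pulls, $\PP(\mathcal{E}_x^c)\le\Gamma_Te^{-x/(4R^2)}$.
\end{lemma}

\begin{lemma}
\label{lem:scale}
(i) If $|y-z|\le c\,g(z)$ with $0\le c<1$, then $\theta(y,z)\le-\log(1-c)$. In particular, an accurate $\vf$ has $\theta(f_i,\mu_i)\le0.19$ for all $i$. (ii) If $\theta(f_i,\mu_i)\le0.69$ for all $i$, then the answer $\{i:f_i\ge\tau\}$ has zero loss.
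\end{lemma}

\begin{lemma}
\label{lem:traversal}
Suppose that all values recorded so far by a traversal are reliable. (i) If it is not complete, then there is a next center, and this arm together with the current centers forms a $14\kappa$-separated set. (ii) If it is complete, then its prediction is accurate.
\end{lemma}

\begin{lemma}
\label{lem:level}
Suppose that $\mathcal{E}_x$ holds and $\ell\ge144x$. (i) Let $i$ be a pulled arm and $1\le n\le T$. If $n\,g(\muhat_{i,n})^2\ge\ell$, then $\muhat_{i,n}$ is reliable. Otherwise $n<2\ell\Delta_i^{-2}$. (ii) A call to Algorithm~\ref{alg:tuned} with level $\ell$ and a budget $B$ such that $\mG+2\ell\HG\le B\le T$ returns an accurate prediction.
\end{lemma}

\begin{lemma}
\label{lem:bumps}
For every $s$-separated set $P$, there are nonnegative vectors $\vh^i$, $i\in P$, such that $h^i_i=1$, $\sum_{i\in P}h^i_k\le1$ for all $k\in[N]$, and
\[
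\sum_{i\in P}\|\vh^i\|_{\Lap}^2\le2s^2\sum_{i\in P}\Delta_i^{-2}.
\]
\end{lemma}

\begin{lemma}
\label{lem:flip}
Let the arms be Gaussian with variance $R^2$. Let $\vmu^0$ have all entries at least $\tau+2\eps$, and obtain $\vmu^k$ from $\vmu^0$ by reflecting its $k$-th entry about $\tau$. If $\rate(\vmu^0)>0$, then
\[
\sum_{k=1}^N\frac{\rate(\vmu^k)}{2(\mu^0_k-\tau)^2}\le1.
\]
If in addition $\vmu^0=(\tau+2\eps)\bm1$, then $\rate((\tau-2\eps)\bm1)\le8\eps^2$.
\end{lemma}

\section{PROOF OF PROPOSITION~\ref{prop:spectral}}

Take an $s$-separated set $P$ of size $m(s)$ and the vectors of Lemma~\ref{lem:bumps}. The positive semidefinite matrix $\big((\vh^i)^\top\Lap\vh^j\big)_{i,j\in P}$ has trace at most $2s^2|P|/\Dmin^2$. Hence at least $|P|/2$ of its eigenvalues are at most $4s^2/\Dmin^2$. For $\bm z$ in the span of the corresponding eigenvectors, the vector $\vf=\sum_iz_i\vh^i$ agrees with $\bm z$ on $P$, so
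\[
\|\vf\|_{\Lap}^2\le\frac{4s^2}{\Dmin^2}\|\bm z\|_2^2\le\frac{4s^2}{\Dmin^2}\|\vf\|_2^2.
\]
These vectors $\vf$ form a space of dimension at least $|P|/2$, and the Courant--Fischer theorem gives the claim. \qed

\section{PROOF OF PROPOSITION~\ref{prop:tuned}}

Let $x=\ell/144=T/(576\overline H)$. Since $\mG+2\ell\HG\le T$, Lemma~\ref{lem:level}(ii) shows that the prediction is accurate on $\mathcal{E}_x$. The loss is then zero by Lemma~\ref{lem:scale}, and Lemma~\ref{lem:event} gives the bound. \qed

\section{PROOF OF THEOREM~\ref{thm:main}}

\subsection{Counting the Pulls}

Since $\varphi$ is nondecreasing and $\varphi(1)\ge1$, the allowances satisfy $b_1\ge b_2\ge\cdots$. A comparison that removes $l$ costs at most $b_l$ pulls, which we charge to $l$. Any other comparison reads only the first $b_k$ entries of one tape, and it either removes $k$ or ends the loop. We charge it to $k$. Each candidate is charged at most once, so the comparisons cost at most $\sum_kb_k$.

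Including these charges, APT costs at most $T/2$. Stage $j$ costs at most $B_j$ for the pilot, $B_j$ for $\widehat\Delta$, and $2B_j$ per candidate, which totals $(2^{j+1}+8)B_j$.

Let $I_0=\{1\}$ and $I_j=\{N_{j-2}+1,\ldots,N_{j-1}\}$ for $1\le j\le J$. These are disjoint subsets of $[N]$. The sum $\sum_{k\in I_j}1/k$ equals $1$ for $j=0$ and $1/2$ for $j=1$. For $j\ge2$ it is at least $2^{j-3}$, because $I_j$ consists of $2^{j-2}$ dyadic blocks. In every case $2^{j+1}+8\le32\sum_{k\in I_j}1/k$. Since $\varphi(k)\le\varphi(N_{j-1})$ on $I_j$,
\[
\sum_{j=0}^J(2^{j+1}+8)B_j\le\frac T2\sum_{j=0}^J\sum_{k\in I_j}\frac1{k\varphi(k)}\le\frac T2.
\]
So the algorithm makes at most $T$ pulls.

\subsection{A Favorable Event}

Assume that $T\ge128\varphi(\mG)\mG$, and let $j\ge0$ be the least index with $N_j\ge\mG$. Then $j\le J$ and $N_{j-1}\le\mG$. Since $\lfloor z\rfloor\ge2z/3$ for $z\ge2$, the budget $B=B_j$ satisfies
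\begin{equation}
\label{eq:B}
B\ge2\mG\qquad\text{and}\qquad B\ge\frac{T}{96\,\varphi(\mG)}.
\end{equation}
Set $x=B/(1152\HG)$, and suppose that $\mathcal{E}_x$ holds. For every pulled arm $i$ and $B\le n\le T$, \eqref{eq:basic} gives
\begin{equation}
\label{eq:long}
|\muhat_{i,n}-\mu_i|\le\frac1{\sqrt{1152\HG}}\le\frac{\Delta_i}{\sqrt{1152}}\le0.0295\,\Delta_i.
\end{equation}
Because $-\log(1-0.0295)<0.03$, Lemma~\ref{lem:scale}(i) yields
\begin{equation}
\label{eq:test}
\theta(\muhat_{i,n},\mu_i)\le0.03\qquad\text{for all pulled arms $i$ and all $B\le n\le T$.}
\end{equation}

\subsection{A Helpful Arm}

We show that the pilot of stage $j$ finds an arm $a$ with a fairly small gap. Let $U=\sqrt{N_j/\HG}$. By \eqref{eq:basic}, $\Dmin\le\sqrt{\mG/\HG}\le U$. Since $p\le B$, we have $q\ge B/(2p)\ge B/(2N_j)$. Every pilot value therefore satisfies
\begin{equation}
\label{eq:pilot}
|y_i-\mu_i|\le\sqrt{x/q}\le U/24.
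\end{equation}

We claim that $g(y_a)\le6U/5$. If not, then every pilot center has $g(y_i)>6U/5$, and all pilot values are reliable by \eqref{eq:pilot}. The pilot has $\min\{p,N\}\ge\mG$ centers. It must be complete, since otherwise Lemma~\ref{lem:traversal}(i) would give a $14\kappa$-separated set of more than $\mG$ arms. So its prediction $\vf$ is accurate. At an arm $i$ with $\Delta_i=\Dmin$, we obtain $g(f_i)\le\Dmin+g(f_i)/6$, and hence $g(f_i)\le6U/5$. This is a contradiction, because $f_i$ is the value of a center.

By the claim, \eqref{eq:pilot}, and \eqref{eq:basic},
\[
\HG^{-1/2}\le\Delta_a\le\frac{6U}5+\frac U{24}\le\frac{5U}4.
\]
By \eqref{eq:long}, $\widehat\Delta$ lies between $0.97\Delta_a$ and $1.03\Delta_a$. Therefore
\begin{equation}
\label{eq:scale}
\tfrac12\le\widehat\Delta^2\HG\le2N_j.
\end{equation}

\subsection{An Accurate Candidate}

By \eqref{eq:scale}, the integer $u=\lceil\log_2(4\widehat\Delta^2\HG)\rceil$ lies in $\{1,\ldots,2^j+3\}$. Thus stage $j$ tries the level $\ell=2^{-u}B\widehat\Delta^2$, which satisfies
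\[
144x=\frac B{8\HG}<\ell\le\frac B{4\HG}.
\]
With \eqref{eq:B}, this gives $\mG+2\ell\HG\le B$. By Lemma~\ref{lem:level}(ii), the resulting candidate is accurate. Let $k^*$ be its position in the list, so that $b_{k^*}=B$.

\subsection{Bounding the Output using the Accurate Candidate}
\label{app:select}

This step uses only that candidate $k^*$ is accurate and that \eqref{eq:test} holds with $B=b_{k^*}$. By Lemma~\ref{lem:scale}(i), $\theta(f^{k^*}_i,\mu_i)\le0.19$ for all $i$. Whenever $k^*$ is tested, its discrepancy is at most $0.19+0.03=0.22$, so it is never removed. The returned candidate $\widehat k$ therefore satisfies $\widehat k\le k^*$.

Suppose that $\widehat k$ and $k^*$ conflict. Then the loop ended with a \textbf{break}, at a pair $k<l$ that conflict at some arm $i$. By the minimality of $l$ we have $l\le k^*$, so $b_k\ge b_l\ge B$. Neither candidate failed at $i$. By \eqref{eq:test}, both $f^k_i$ and $f^l_i$ are then within $\theta$-distance $0.22+0.03$ of $\mu_i$. Thus $\theta(f^k_i,f^l_i)\le0.5$, which contradicts their conflict at $i$.

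It follows that $\theta(f^{\widehat k}_i,\mu_i)\le0.5+0.19=0.69$ for all $i$. The loss is zero by Lemma~\ref{lem:scale}(ii).

\subsection{Wrapping Up}

We have shown that $\err\le\PP(\mathcal{E}_x^c)$. By \eqref{eq:B},
\[
\frac x{4R^2}\ge\frac T{4\cdot1152\cdot96\,R^2\varphi(\mG)\HG}\ge\frac T{2^{19}R^2\varphi(\mG)\HG},
\]
so Lemma~\ref{lem:event} proves \eqref{eq:main}.

For \eqref{eq:safe}, assume instead that $T\ge8N$. Let $B=\lfloor T/4\rfloor\ge\max\{2N,T/6\}$, $x=B/(1152H)$, and $\ell=B/(4H)\ge144x$. Suppose that $\mathcal{E}_x$ holds. Then \eqref{eq:test} holds as before, because $H\ge\Dmin^{-2}$.

Suppose that the APT index of some arm never reaches $\ell$. Then every round reads an arm whose index is below $\ell$. By Lemma~\ref{lem:level}(i), each arm $i$ is read fewer than $1+2\ell\Delta_i^{-2}$ times, which gives $B<N+2\ell H\le B$. Hence every index reaches $\ell$ at some time. By Lemma~\ref{lem:level}(i), all entries of candidate $1$ are then reliable, so this candidate is accurate. Section~\ref{app:select} applies with $k^*=1$. Lemma~\ref{lem:event} now gives \eqref{eq:safe}, since $4\cdot1152\cdot6\le2^{15}$. \qed

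\section{PROOF OF PROPOSITION~\ref{prop:oracle}}

For the first inequality, let $P$ attain $H(s)$, take the vectors of Lemma~\ref{lem:bumps}, and let $Q=\{i\in P:\Delta_i\|\vh^i\|_{\Lap}\le2s\}$. If $s=0$, then $Q=P$. If $s>0$, then
\[
\sum_{i\in P\setminus Q}\Delta_i^{-2}\le\frac1{4s^2}\sum_{i\in P}\|\vh^i\|_{\Lap}^2\le\frac{H(s)}2.
\]
In both cases $\sum_{i\in Q}\Delta_i^{-2}\ge H(s)/2$.

Fix $\mathcal U$ and $\bm\beta$. For $i\in Q$, let $\vmu^{(i)}=\vmu-2\Delta_i\vh^i$ if $i\in\mathcal U$, and $\vmu^{(i)}=\vmu+2\Delta_i\vh^i$ otherwise. The $i$-th entry is at most $\tau-2\eps$ in the first case and at least $\tau+2\eps$ in the second, so $\mathcal U$ is wrong for $\vmu^{(i)}$. Moreover, $\|\vmu^{(i)}\|_{\Lap}\le\|\vmu\|_{\Lap}+4s$, and
\[
\sum_{i\in Q}\Delta_i^{-2}\sum_k\beta_k(\mu^{(i)}_k-\mu_k)^2=4\sum_k\beta_k\sum_{i\in Q}(h^i_k)^2\le4.
\]
So some $i\in Q$ has $\sum_k\beta_k(\mu^{(i)}_k-\mu_k)^2\le8/H(s)$, as required.

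For the second inequality, scan the arms in order of increasing gap. Add arm $i$ to a set $P$ if $4S\rho(i,j)>\Delta_i$ for all $j$ already in $P$. The final set is $4S$-separated, and every arm $i$ has some $j\in P$ with $\Delta_j\le\Delta_i$ and $4S\rho(i,j)\le\Delta_i$. Take $\mathcal U=\Sset_\tau$, and let $\bm\beta$ be supported on $P$ with $\beta_j\propto\Delta_j^{-2}$.

If $\mathcal U$ is wrong for $\vmu'$, then $|\mu_i'-\mu_i|\ge\Delta_i$ for some $i$. If also $\|\vmu'\|_{\Lap}\le S$, then $\|\vmu'-\vmu\|_{\Lap}\le2S$. The corresponding $j\in P$ therefore has
\[
|\mu_j'-\mu_j|\ge\Delta_i-2S\rho(i,j)\ge\Delta_i/2\ge\Delta_j/2,
\]
and hence $\beta_j(\mu_j'-\mu_j)^2\ge1/(4H(4S))$.

The last claim is the first inequality at $s=14\|\vmu\|_{\Lap}\ge14\kappa$. \qed

\section{PROOF OF THEOREM~\ref{thm:lower}}

We use Lemma~\ref{lem:flip} and its notation. Reflecting one arm at a time and summing the resulting constraints is the technique of \citet{carpentier2016} for best arm identification. Here a reflection leaves every gap unchanged, and it alters the complexity only through the smoothness. In each part the hypothesis implies $\rate(\vmu^0)>0$. For part (c), this uses the finiteness of $H_*$, which follows from Proposition~\ref{prop:oracle}.

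\subsection{The Weighted Star}

Join vertex $1$ to each $k\in\{2,\ldots,N\}$ by an edge of weight $(2A)^{2k}$, and let $\vmu^0=(\tau+2\eps)\bm1$. For $k\ge2$, all gaps of $\vmu^k$ equal $3\eps$, and $s=s_{\vmu^k}=4A\eps(2A)^k$. Any two arms $i,j\in\{1\}\cup\{k+1,\ldots,N\}$ satisfy
\[
s\rho(i,j)\le s\sqrt2\,(2A)^{-k-1}=2\sqrt2\,\eps<3\eps.
\]
An $s$-separated set contains at most one of these arms, so $m(s)\le k$ and $H(s)\le k/(9\eps^2)$. Thus $\rate(\vmu^k)\ge9\eps^2/(k\varphi(k))$, and Lemma~\ref{lem:flip} gives $\sum_{k=2}^N1/(k\varphi(k))\le8/9$.

The instance $(\tau-2\eps)\bm1$ has $m(0)=1$ and $H(0)=1/(9\eps^2)$. The last claim of Lemma~\ref{lem:flip} therefore gives $1/\varphi(1)\le8/9$. This proves (a).

\subsection{The Path}

Let $\mu^0_i=\tau-\eps+3\eps i^{1/3}$, so that $\Delta_i=3\eps i^{1/3}$ in every instance $\vmu^k$. Since $(i+1)^{1/3}-i^{1/3}\le i^{-2/3}/3$, we have $\|\vmu^0\|_{\Lap}^2\le\eps^2\sum_{i\ge1}i^{-4/3}\le4\eps^2$. Therefore
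\[
\|\vmu^k\|_{\Lap}\le2\eps+2\sqrt2\,\Delta_k\le4\Delta_k.
\]

Let $P$ be $s_{\vmu^k}$-separated. Any $i<j$ in $P$ satisfy $16A^2k^{2/3}(j-i)>j^{2/3}$, and so
\begin{equation}
\label{eq:path}
j^{-2/3}<16A^2k^{2/3}(j-i)j^{-4/3}\le16A^2k^{2/3}\int_i^jv^{-4/3}\,dv.
\end{equation}
We now bound $\sum_{j\in P}j^{-2/3}$. The elements $j\le k$ contribute at most $3k^{1/3}$, and the first element above $k$ contributes at most $1$. Applying \eqref{eq:path} to consecutive elements, we see that the others contribute at most $16A^2k^{2/3}\int_k^\infty v^{-4/3}dv=48A^2k^{1/3}$.

Hence $\Delta_k^2H(s_{\vmu^k})\le52A^2k$, and $\rate(\vmu^k)\ge\Delta_k^2/(52A^2k\Phi)$. Since $\mu^0_k-\tau\le\Delta_k$, Lemma~\ref{lem:flip} gives $\sum_{k=1}^N1/(104A^2k\Phi)\le1$. This proves (b).

\subsection{The Unweighted Star}

Let vertex $1$ be the hub, and let $\vmu^0=(\tau+2\eps)\bm1$. For a leaf $k$ we have $\|\vmu^k\|_{\Lap}=4\eps$. In the definition of $H_*(4.4\eps)$ for $\vmu^k$, take $\mathcal U=[N]\setminus\{k\}$ and $\beta_1=\beta_k=1/2$.

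Suppose that $\mathcal U$ is wrong for $\vmu'$, and that $\vmu'$ is within $\eps/10$ of $\vmu^k$ at both $1$ and $k$. Then some other leaf has mean below $\tau-\eps$, so
\[
\|\vmu'\|_{\Lap}^2\ge(3.8\eps)^2+(2.9\eps)^2>(4.4\eps)^2.
\]
Every admissible $\vmu'$ thus differs from $\vmu^k$ by more than $\eps/10$ at $1$ or at $k$, which gives $1/H_*(4.4\eps)\ge\eps^2/200$. So $\rate(\vmu^k)\ge\eps^2/(200\Phi)$ for each of the $N-1$ leaves, and Lemma~\ref{lem:flip} proves (c). \qed

\section{THE FACTOR $\gamma^2$ IN \eqref{eq:grapl}}
\label{app:grapl}

Take a single Gaussian arm with $\tau=0$ and $\mu_1=\pm2\eps$, and let $\alpha=\lambda=1$ and $\gamma=100$. Then $H=1/(9\eps^2)$, $M=\sqrt2$, and $d_T=1$. For both signs, \eqref{eq:grapl} would give a rate of at least $900\eps^2/(2(3\sqrt2+1)^2)>16\eps^2$. This contradicts the last claim of Lemma~\ref{lem:flip}.

\section{PROOF OF LEMMAS}
\label{app:lemmas}

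\subsection{Proof of Lemma~\ref{lem:event}}

Fix an arm $i$, and let $Z_n=n(\muhat_{i,n}-\mu_i)$. Call its tape \emph{bad} if $|Z_n|>\sqrt{xn}$ for some $n\le T$. Doob's maximal inequality, applied to $e^{\pm tZ_n}$, gives
\[
\PP\Big(\max_{n\le\min\{2^{v+1},T\}}|Z_n|>\sqrt{x2^v}\Big)\le2e^{-x/(4R^2)}.
\]
Summing over $v=0,\ldots,\lfloor\log_2T\rfloor$ shows that the tape is bad with probability at most $\pi=2\log_2(2T)e^{-x/(4R^2)}$.

The event that $i$ is the $k$-th distinct arm to be pulled is determined by the other tapes, so it is independent of tape $i$. Summing over $i$, the probability that a $k$-th distinct arm is pulled and has a bad tape is at most $\pi$. A union bound over $k\le\min\{N,T\}$ completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:scale}}

Since $g(v)\ge g(z)-|v-z|$, we have
\[
\theta(y,z)\le\int_0^{cg(z)}\frac{dt}{g(z)-t}=-\log(1-c).
\]
Taking $z=f_i$ and $c=1/6$ gives $\log(6/5)<0.19$.

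For (ii), note that $\psi(\tau)=0$ and $\psi(\tau\pm\eps)=\pm\log2$. A wrong answer requires an arm with $f_i<\tau$ and $\mu_i\ge\tau+\eps$, or with $f_i\ge\tau$ and $\mu_i<\tau-\eps$. In either case $\theta(f_i,\mu_i)>\log2>0.69$. \qed

\subsection{Proof of Lemma~\ref{lem:traversal}}

Centers have remoteness zero, so an incomplete traversal has a next center. Remoteness never increases, so the traversal was also incomplete at all earlier steps. Let $i$ be a current center or the next center, and let $j$ be a center chosen before $i$. When $i$ was chosen, it had $\kappa r_i>1/12$. Reliability gives $\Delta_j\le13g(y_j)/12$, so
\[
\kappa\rho(i,j)>g(y_j)/12\ge\Delta_j/13.
\]
If $\rho(i,j)=\infty$, the pair is separated by our convention. Otherwise $\max\{\Delta_i,\Delta_j\}\le\Delta_j+\kappa\rho(i,j)<14\kappa\rho(i,j)$. This proves (i).

For (ii), let $j$ be the center with $f_i=y_j$ that attains \eqref{eq:remote}. Completeness gives $\kappa\rho(i,j)\le g(y_j)/12$. Thus $|f_i-\mu_i|\le|y_j-\mu_j|+\kappa\rho(i,j)\le g(f_i)/6$. \qed

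\subsection{Proof of Lemma~\ref{lem:level}}

If $n\,g(\muhat_{i,n})^2\ge\ell$, then $|\muhat_{i,n}-\mu_i|\le\sqrt{\ell/(144n)}\le g(\muhat_{i,n})/12$. Otherwise
\[
\sqrt n\,\Delta_i\le\sqrt n\,g(\muhat_{i,n})+\sqrt x<\tfrac{13}{12}\sqrt\ell<\sqrt{2\ell}.
\]
This proves (i).

Consequently, all values recorded by Algorithm~\ref{alg:tuned} are reliable, and it reads fewer than $1+2\ell\Delta_i^{-2}$ entries of any tape $i$. Suppose that it stops with an incomplete traversal. Then it has read $B$ entries, all belonging to the current centers or the next center. By Lemma~\ref{lem:traversal}(i), these arms form a $14\kappa$-separated set. Hence $B<\mG+2\ell\HG$, a contradiction. So the final traversal is complete, and Lemma~\ref{lem:traversal}(ii) applies. \qed

\subsection{Proof of Lemma~\ref{lem:bumps}}

We may treat each component that meets $P$ separately and extend the vectors by zero. So assume that $\G$ is connected. If $P=\{i\}$, take $\vh^i=\bm1$. Otherwise we use two classical facts about electrical networks.

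\emph{Network reduction} \citep[see][]{dorfler2013,lyons2016}. Let $h^i_k$ be the probability that the weighted random walk started at $k$ first visits $P$ at $i$, counting time zero. For $\bm z\in\mathbb{R}^P$, the vector $\sum_iz_i\vh^i$ minimizes $\|\cdot\|_{\Lap}^2$ among all extensions of $\bm z$. The minimum equals $\sum_{\{i,j\}\subseteq P}c_{ij}(z_i-z_j)^2$, where the $c_{ij}\ge0$ are the weights of a connected graph on $P$. By \eqref{eq:rho}, the effective resistances of this reduced graph are again $\rho(i,j)^2$.

\emph{Kirchhoff's formula} \citep[Section~4.2]{lyons2016}. If a spanning tree $\mathcal T$ of the reduced graph is drawn with probability proportional to the product of its weights, then $\PP(\{i,j\}\in\mathcal T)=c_{ij}\rho(i,j)^2$.

The vectors $\vh^i$ are nonnegative, sum to $\bm1$, and have $h^i_i=1$. By the two facts and separation,
\[
\sum_{i\in P}\|\vh^i\|_{\Lap}^2=2\sum_{\{i,j\}\subseteq P}c_{ij}=2\,\E\sum_{\{i,j\}\in\mathcal T}\frac1{\rho(i,j)^2}\le2s^2\,\E\sum_{\{i,j\}\in\mathcal T}\frac1{\max\{\Delta_i,\Delta_j\}^2}.
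\]
Root $\mathcal T$ anywhere, and assign each edge to its endpoint farther from the root. Each vertex receives at most one edge, so the last sum is at most $\sum_{i\in P}\Delta_i^{-2}$. \qed

\subsection{Proof of Lemma~\ref{lem:flip}}

Let $n_i$ be the number of pulls of arm $i$, and let $E=\{\widehat{\Sset}=[N]\}$. For any $\vmu'$, the chain rule and the data-processing inequality for relative entropy \citep[see][]{garivier2019} give
\[
\sum_i\E_{\vmu^0}[n_i]\frac{(\mu^0_i-\mu_i')^2}{2R^2}\ge\mathrm{kl}\big(\PP_{\vmu^0}(E),\PP_{\vmu'}(E)\big)\ge\PP_{\vmu^0}(E)\log\frac1{\PP_{\vmu'}(E)}-\log2,
\]
where $\mathrm{kl}$ is the binary relative entropy. The only correct answer for $\vmu^0$ is $[N]$, so $\PP_{\vmu^0}(E)\to1$. If $\vmu'$ has an entry at most $\tau-2\eps$, then $\PP_{\vmu'}(E)\le\E_{\vmu'}[\mathcal{L}_T]$, and therefore
\[
\rate(\vmu')\le\liminf_{T\to\infty}\sum_i\frac{\E_{\vmu^0}[n_i]}T\cdot\frac{(\mu^0_i-\mu_i')^2}2.
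\]
For $\vmu'=\vmu^k$, the right-hand side is $2(\mu^0_k-\tau)^2\liminf_T\E_{\vmu^0}[n_k]/T$. Since $\sum_kn_k\le T$, dividing by $2(\mu^0_k-\tau)^2$ and summing over $k$ gives the first claim. For the second claim, take $\vmu'=(\tau-2\eps)\bm1$. \qed

\end{document}
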